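# Approximating the minimum bisection within the logarithm of the Hadwiger number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum bisection problem asks for a partition of the $n$ vertices of a graph into two equal halves with as few edges as possible between them. We give a randomized polynomial-time algorithm that always outputs an exactly balanced partition. On a graph with no $K_h$ minor ($h\ge3$), its cost is within ratio $O(\log h)$ of the minimum with probability at least $1/2$. The exponent of the running time is an absolute constant, so $h$ may grow with $n$, and the algorithm need not know $h$. Every graph excludes $K_{n+1}$, so the result contains Räcke's $O(\log n)$ ratio. It improves that ratio whenever $h=n^{o(1)}$, but not for graphs with clique minors of size $n^{\Omega(1)}$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices and $m$ edges, possibly parallel. The *cost* $\delta(S)$ of a set $S\subseteq V$ is the number of edges with exactly one end in $S$. Given an integer $0\le k\le n$, we look for a set of exactly $k$ vertices with small cost, and we write $b$ for the minimum cost of such a set. The case $k=n/2$ is the *minimum bisection* problem.

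The *Hadwiger number* of $G$ is the order of its largest clique minor. We show that the logarithm of this number bounds the approximation ratio achievable in polynomial time.

### 1.1 Previous work

Feige and Krauthgamer [FK00] obtained the ratio $O(\log^2 n)$ for general graphs, and $O(\log n)$ for graphs that exclude a fixed minor. With the sparsest cut algorithm of [ARV09], their method gives $O(\log^{1.5}n)$ [FK06]. Räcke [Räc08] reached $O(\log n)$ by approximating the graph with a distribution over trees. This is the best published ratio for general graphs that we know of. Elkin, Filtser and Neiman [EFN17] refined it to the logarithm of the size of a smallest vertex cover.

On graphs of treewidth $t$ the problem can be solved exactly in time $2^{O(t)}n^{O(1)}$ [JKLS05]. On planar graphs there is an approximation scheme that slightly violates the balance [FKM15]. Le [Le26] recently embedded $K_h$-minor-free graphs into graphs of treewidth $O_h(\log n/\epsilon)$ with expected distortion $1+\epsilon$. Together with the duality between distances and capacities [Räc08, AF09], this offers a natural route to better ratios for *fixed* $h$. That route puts a function of $h$ in the exponent of the running time. Our interest is in $h$ that grows with $n$.

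Conroy and Filtser [CF25] proved that $K_h$-minor-free metrics have padded decompositions with parameter $O(\log h)$. Such a decomposition deals with one distance scale. Applying it at all scales, as a tree approximation does, loses another factor of $\log n$. The work of this paper is to avoid that loss while keeping the size exact.

### 1.2 Our results

**Theorem 1** *There is a randomized algorithm that, given $G$ and $k$, runs in time $(n+m)^{O(1)}$ and outputs a set of exactly $k$ vertices. If $G$ has no $K_h$ minor, where $h\ge3$, then with probability at least $1/2$ the cost of this set is $O(\log h)\cdot b$. All hidden constants are independent of $h$.*

Repetition makes the failure probability exponentially small. The Hadwiger number exceeds the vertex cover number by at most one, so Theorem 1 contains the ratios of [Räc08] and [EFN17]. If the Hadwiger number is polylogarithmic in $n$, the ratio is $O(\log\log n)$. As a function of $n$ alone, the worst case of our bound is still $O(\log n)$.

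**Theorem 2** *In randomized polynomial time, minimum bisection can be approximated within ratio $O(\log(t+2))$ on graphs of treewidth $t$, and within ratio $O(\log(g+2))$ on graphs of genus $g$. The exponent of the running time does not depend on $t$ or $g$. These bounds and Theorem 1 also hold with nonnegative rational edge weights and polynomially bounded positive integer vertex weights, provided a set of the prescribed weight exists.*

Section 2 outlines the algorithm. Section 3 treats parts of the graph in which the optimum cuts few edges. Section 4 reduces the whole problem to such parts.

### 1.3 Conventions and notation

Put $N=n+m$ and $L=\lceil\log_2N\rceil+3$. We assume that $G$ is $K_h$-minor-free, with $3\le h\le n+1$, and put $\beta=\ln h$. A parameter is *moderate* if it is at most $(hL)^{O(1)}$. A moderate parameter is thus polynomial in $N$, and its logarithm is $O(\beta+\ln L)$. The values $N$ and $L$ always refer to the input graph, even when we work in a subgraph.

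We use the following three results.

**Fact A** [BKR03, HHR03]. *In polynomial time one can compute a rooted tree of height $O(L)$ whose nodes $z$ carry sets $V_z\subseteq V$. The root carries $V$, the children of a node partition its set, and the leaves carry singletons. For every $S\subseteq V$, the indicator of $S$ on the leaves extends to a 0/1 labeling $x$ of all nodes with*
$$\sum_{z\ne \mathrm{root}}\delta(V_z)\,|x(z)-x(\mathrm{parent}(z))|\le\gamma\,\delta(S),$$
*where $\gamma=O(L^4)$ is a fixed positive integer.*

This is the routing guarantee of those papers, applied to a maximum flow in the tree between $S$ and its complement. A disconnected graph is treated component by component.

**Fact B** [CF25, Theorem 2 and Section 7]. *Let $d$ be the shortest-path distance of a $K_h$-minor-free graph with nonnegative edge lengths, and let $\Delta>0$. In polynomial time one can sample a partition into sets of $d$-diameter at most $\Delta$ that separates any $u,v$ with probability $O(\beta\,d(u,v)/\Delta)$.*

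**Fact C** [ER60]. *Any family of more than $s!(M-1)^s$ sets of size $s$ contains $M$ sets whose pairwise intersections are all equal.*

## 2 Overview and techniques

The algorithm has three stages.

**Stage 1: Decomposition.** The graph is recursively divided into *clusters*. Each cluster receives $O(L)$ *anchors*, and each edge that is separated by a division is rerouted through anchors. Once the anchors are assigned to sides, disjoint clusters no longer interact. As in [FK00], we then minimize a *charge* that bounds the cost from above.

**Stage 2: Listing.** For each cluster and each assignment of its anchors, we compute a polynomially long list of candidate subsets.

**Stage 3: Combining.** A dynamic program decides where to stop dividing, assigns the anchors, and picks one candidate from each cluster at which it stops. It minimizes the charge subject to the total size being $k$.

The decomposition depends on a choice of edge lengths. Following [Räc08], we try a sequence of lengths produced by multiplicative updates, and keep the best outcome.

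### Exact size from average size

Call a cluster *light* if the optimum cuts at most $\theta$ edges inside it, where $\theta$ is $b$ divided by a moderate number. We do not approximate the optimum in a light cluster at exactly the right size. Instead, its list contains a moderate number of sets whose *average* size is exactly right and whose average cost is within a constant factor. The sunflower lemma then makes the size errors cancel exactly, on all but a moderate number of clusters. On those we can afford a polylogarithmic loss. Light clusters therefore cost only a constant factor in total.

### Why the other clusters cost $O(\log h)$

The *density* of a cluster is, roughly, the total length of its edges divided by its diameter. Clusters of very low density are rarely divided by the optimal choice of stopping points. Clusters of very high density can be divided almost for free, using a separator theorem. Between these extremes the density varies only by a moderate factor.

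In the middle range, a division is expensive for an edge only if the graph is much less dense near that edge than in the whole cluster. Density could drop and recover many times along the recursion. We prevent repeated payments by *shielding* the edges that lie in small dense balls, so that they are not separated at that step. The remaining payments telescope.

## 3 Finding candidate lists

### 3.1 Trees and separators

We consider rooted trees with a map $\mathrm{home}$ from $V$ to their nodes. Let $V_z$ be the set of vertices whose home is in the subtree of $z$. For a real function $x$ on the nodes, write $x(v)=x(\mathrm{home}(v))$ and
$$\|x\|=\sum_{z\ne\mathrm{root}}\delta(V_z)\,|x(z)-x(\mathrm{parent}(z))|.$$
Let $P_e$ be the tree path between the homes of the ends of an edge $e$. Then $\|x\|$ is the sum, over $e\in E$, of the variation of $x$ along $P_e$. A *marking* is a 0/1 function $x$ on the nodes. It *represents* the set $\{v:x(v)=1\}$, whose cost is at most $\|x\|$.

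**Lemma 1** *For every integer $t\ge0$ one can compute in polynomial time such a tree $T_t$, of height $O(L)$, with two properties.*

1. *For every non-root node $z$, the graph $G[V_z]$ is nonempty and connected, and $\delta(V_z)\le\gamma t$.*
2. *Every $S$ with $\delta(S)\le t$ is represented by a marking $x$ with $\|x\|\le\gamma\delta(S)$.*

**Proof.** Start from Fact A, and contract into its parent every non-root node with $\delta(V_z)>\gamma t$. If $\delta(S)\le t$, the labeling of $S$ is constant across the contracted edges. Next replace each non-root node by one node for each component of $G[V_z]$. Attach each new node to the copy of the parent that contains it, and give it the old label. The costs of the components sum to $\delta(V_z)$, so the weight of the labeling is unchanged. The home of $v$ is the lowest node containing it. □

Let $Q_z$ be the graph on the children of $z$ formed by the edges of $G$ that join the sets of different children. By property 1 it is a minor of $G$.

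The next lemma is an edge-cost version of the separator argument of [AST90, PRS94]; see also [Dvo22].

**Lemma 2** *Let $Q$ be a $K_h$-minor-free graph with at most $N$ vertices and at most $N$ edges. Suppose its vertices have nonnegative weights and its edges have nonnegative costs. For $0<\epsilon<1$, one can find in polynomial time a set $X$ of $O(h^2L/\epsilon)$ vertices and a set $F$ of edges such that $F$ has at most an $\epsilon$ fraction of the total cost, and each component of $Q-X-F$ has at most half the total weight.*

**Proof.** Add $1/N$ of the total cost to every edge, or use unit costs if the total is zero. It suffices to achieve the fraction $\epsilon/2$ for the new costs. Let $R=\Theta(L/\epsilon)$ be a sufficiently large integer.

We maintain a set $U$, initially $V(Q)$, and a family of disjoint, connected, pairwise adjacent sets outside $U$. Their union is $X$. Every edge from $U$ to a vertex outside $U\cup X$ will belong to $F$. While $U$ has more than half the weight, we do one of the following.

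Suppose two vertices $u,v$ have distance greater than $R$ in $Q[U]$. Split $U$ into the ball of radius $i\le R$ around $u$ and the rest. Let $p_i,q_i$ be the costs inside the two sides and $c_i$ the cost between them. Some $i$ satisfies $c_i\le(\epsilon/2)\min(p_i,q_i)$. Otherwise, since $p_{i+1}\ge p_i+c_i$ and $q_{i-1}\ge q_i+c_i$, one of the two sequences would grow by a factor $1+\epsilon/2$ for about $R/2$ steps. This is impossible, as the total cost is at most $2N$ times the least edge cost. Add this cut to $F$ and replace $U$ by the side of larger weight. The cut is paid for by the edges inside the dropped side, which are never used again.

Otherwise, drop from the family every set with no neighbor in $U$. Using shortest paths from one vertex, find a connected subset of $U$, of size at most $hR$, that is adjacent to every remaining set. Move it from $U$ to the family.

The family always has fewer than $h$ members, so $|X|\le h^2R$. The set $U$ shrinks at every step. At the end, each component of $Q-X-F$ lies in the current $U$, in the side just dropped, or outside the previous $U$. Each of these has at most half the weight. □

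### 3.2 Lists that are exact on average

A *block* is an induced subgraph $G'$ of $G$ with nonnegative integer penalties $p_v,q_v\le m$ on its vertices. For $S\subseteq V(G')$, let $\delta'(S)$ be its cost in $G'$, and put
$$\mathrm{pen}(S)=\sum_{v\in S}p_v+\sum_{v\notin S}q_v,\qquad \mathrm{val}(S)=\delta'(S)+\mathrm{pen}(S).$$

**Theorem 3** *There is a moderate integer $M\ge2$, depending only on $h$ and $L$, with the following property. For every block one can compute in polynomial time a list of subsets such that, for every $S\subseteq V(G')$, the list contains sets $S_0,S_1,\dots,S_M$ (not necessarily distinct) with*
$$|S_0|=|S|,\qquad \mathrm{val}(S_0)\le\gamma\delta'(S)+\mathrm{pen}(S),$$
$$\sum_{a=1}^M|S_a|=M|S|,\qquad \sum_{a=1}^M\mathrm{val}(S_a)\le3M\,\mathrm{val}(S).$$

**Proof.** We try all values of $k'=|S|$, $t=\delta'(S)$ and $\pi=\mathrm{pen}(S)$, and collect the sets produced. Consider the correct values, and build the tree $T_t$ for $G'$. For a function $y$ on its nodes, let $\mathrm{size}(y)=\sum_v y(v)$.

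*The relaxation.* Let $\mathcal A$ be the set of markings $A$ with size $k'$, with $\|A\|\le\gamma t$, and with penalty at most $\pi$. One of them represents $S$. A linear function can be optimized over $\mathcal A$ by dynamic programming on the tree, since the three constrained quantities are polynomially bounded integers. By the equivalence of optimization and separation [GLS88], we can therefore minimize $\sum_{uv\in E(G')}|x(u)-x(v)|$ over the convex hull of $\mathcal A$. The minimum is at most $t$. We also obtain the minimizer $x$ as a convex combination of a polynomially large set $\mathcal A'\subseteq\mathcal A$. Fix $A_0\in\mathcal A'$, and let $S_0$ be the set it represents.

*Bundles.* For each internal node $z$, the set of all its children is a *bundle* with *pivot* $z$. We split bundles recursively, keeping the pivot, until they are singletons.

To split a bundle, apply Lemma 2 to the subgraph of $Q_z$ that it induces. Use unit vertex weights, and let the cost of $e$ be the variation of $x$ along $P_e$. Arrange the resulting components and the single members of $X$ into two bundles, each with at most two thirds of the members.

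Each edge takes part in $O(L)$ splits, and $\|x\|\le\gamma t$. So for a suitable $\epsilon=\Theta(1/(\gamma L))$, the union $F$ of the edge sets given by Lemma 2 has cost at most $t$.

Define a graph $H$ on the nodes of the tree. An edge of $G'$ outside $F$ joins the homes of its ends. An edge of $F$ that belongs to $Q_z$ becomes two edges, joining $z$ to the two homes. Let $\mathrm{var}(y)$ be the sum of $|y(z)-y(z')|$ over the edges $zz'$ of $H$. Then $\mathrm{var}(x)\le2t$. For a marking $A$, the quantity $\mathrm{var}(A)$ lies between the cost of the represented set and $\|A\|$.

The *body* of a bundle is the union of the subtrees of its members. Its *boundary* consists of the edges of $H$ that go from the body to a node that is neither in the body nor the pivot $z$. Such an edge comes either from an edge leaving $V_z$, or from an edge of $Q_z$ that touches $X$ in one of $O(L)$ splits. By Lemma 1, every boundary therefore has at most $K\gamma t$ edges, for a moderate integer $K$.

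*Signatures.* Call a node $z$ *free* if some $A_z\in\mathcal A'$ differs from $A_0$ at $z$. Let $I_z$ equal $A_z-A_0$ on the subtree of $z$, and zero elsewhere. Since $I_z(z)=\pm1$, these vectors form a triangular integer basis of the functions supported on free nodes.

Put $g_z=\mathrm{size}(I_z)\in[-n,n]$. Greedily choose a maximal set of free nodes $z_1,\dots,z_r$ such that the $2^r$ subset sums of $g=(g_{z_1},\dots,g_{z_r})$ are distinct. Then $2^r\le2rn+1$, so $r\le R$ for a fixed positive integer $R=O(L)$. By maximality, for each free $z$ there is a vector $\Phi(I_z)\in\{0,\pm1\}^r$ with $g_z=\langle g,\Phi(I_z)\rangle$. Extend $\Phi$ linearly. (This pigeonhole bound is familiar from [ES06].)

A *stack of height $j$* is a function $y$ on the nodes with $0\le y\le j$ that equals $jA_0$ on all nodes that are not free. Its *signature* is $\varphi(y)=\Phi(y-jA_0)$, and its *price* is
$$\mathrm{var}(y)+\sum_v\big(p_v\,y(v)+q_v(j-y(v))\big).$$
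When stacks are added, heights and signatures add, and the price is subadditive. By the definition of $\Phi$,
$$\mathrm{size}(y)-jk'=\langle g,\varphi(y)\rangle. \tag{1}$$

The function $x$ is a stack of height 1 and price at most $2t+\pi$. The markings $J_z^+=A_0+I_z$ and $J_z^-=A_z-I_z$ are stacks of height 1 and sizes $k'\pm g_z$. Each agrees with one member of $\mathcal A'$ on the subtree of $z$ and with another elsewhere. So these markings, as well as the members of $\mathcal A'$, have price at most
$$3\gamma t+2\pi. \tag{2}$$

*Step 1: an integer signature.* Let $M_0$ be an integer, to be fixed below. By Carathéodory's theorem, $\varphi(x)=\sum_a\lambda_a\varphi(A^a)$ is a convex combination of the signatures of at most $r+1$ markings $A^a\in\mathcal A'$. Put
$$y=M_0x+\sum_a\big(\lceil M_0\lambda_a\rceil-M_0\lambda_a\big)A^a .$$
This stack has integer height, at most $M_0+R+1$. Its signature $\varphi_0=\sum_a\lceil M_0\lambda_a\rceil\varphi(A^a)$ is an integer vector, and $\langle g,\varphi_0\rangle=0$ by (1).

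*Step 2: integer values.* To *fix* a node $z$ with $y(z)\notin\mathbb Z$, add the stack $A_0+\alpha I_z=(1-\alpha)A_0+\alpha J_z^+$, where $\alpha\in(0,1)$ is chosen to make $y(z)$ an integer. Such a node is necessarily free. Fixing raises the height by 1 and changes each coordinate of the signature by at most 1. It changes fractional parts only in the subtree of $z$.

We maintain a collection of *active* bundles with disjoint bodies, such that $y$ is an integer outside these bodies. In particular, it is an integer at their pivots. At the start, fix the root if necessary and activate the bundle of its children, if it has any. Then repeat the following two operations.

(a) On each active body, consider the roundings $\lfloor y+s\rfloor$ for $s\in[0,1)$. There are polynomially many, and for uniform $s$ their mean is $y$. The *local price* of a bundle counts the penalties in its body and the edges of $H$ within the body and the pivot. As $y$ is an integer at the pivot, the mean local price of the roundings equals that of $y$.

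Solve the linear program that chooses a distribution over roundings for each active bundle, preserves the total signature, and minimizes the total expected local price. It has one equation per bundle and $r$ further equations. So in a basic optimal solution, all but at most $r$ of the distributions are concentrated on one rounding. Replace $y$ on each body by the mean of its distribution, and deactivate the bundles with concentrated distributions.

The signature is unchanged. By convexity, the total local price does not increase. Each value moves by at most 1, so each boundary edge adds at most 2 to the price.

(b) Replace each active bundle that has several members by the two bundles into which it was split. For an active bundle $\{z\}$, fix $z$ if necessary, and replace the bundle by the bundle of the children of $z$, if there are any.

After $D=O(L^2)$ rounds no bundle is active, and $y$ is an integer everywhere. At most $2R$ bundles are active at any time, so boundary edges add at most $4RDK\gamma t$ to the price. At most $1+RD$ nodes were fixed. The linear programs have integer matrices of polynomial bit length, and each round multiplies the common denominator of $y$ by one subdeterminant. All numbers therefore keep polynomial length.

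*Step 3: exact size.* The signature is now an integer vector $\varphi_0+\eta$ with $\|\eta\|_\infty\le1+RD$. By (1), the size is off by $\sum_i\eta_ig_{z_i}$. For each $i$, add $|\eta_i|$ copies of $J^-_{z_i}$ if $\eta_i>0$, and $|\eta_i|$ copies of $J^+_{z_i}$ if $\eta_i<0$. The size now equals $k'$ times the height. Finally add copies of $A_0$ until the height is $M=M_0+Z$, where $Z=(R+1)(2+RD)$.

Everything added to $M_0x$ has total height $Z$ and is a nonnegative combination of markings satisfying (2). The final price is thus at most
$$M_0(2t+\pi)+Z(3\gamma t+2\pi)+4RDK\gamma t.$$
For the moderate choice $M_0=3\gamma Z+4RDK\gamma$, this is at most $3M_0(t+\pi)$.

Let $S_a=\{v:y(v)\ge a\}$ for $a=1,\dots,M$. The sizes of these sets sum to $\mathrm{size}(y)=Mk'$. Their values sum to at most the price of $y$. □

### 3.3 From average size to exact size

The use of sunflowers to find disjoint sets with equal sums goes back to [ES92].

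**Lemma 3** *There is a moderate integer $Y$ with the following property. Let $S^i$ be subsets of vertex-disjoint blocks, each with $\delta'(S^i)\le\theta$. Then one can choose a set from the list of each block so that the total size is $\sum_i|S^i|$ and the total value is at most $3\sum_i\mathrm{val}(S^i)+Y\gamma\theta$.*

**Proof.** Let $S^i_a$ be the sets of Theorem 3. Give block $i$ the error vector $(|S^i_a|-|S^i|)_{a=1}^M$, whose coordinates sum to zero. Put $s=ML$ and $Y=2s^2M$.

Consider any $Y$ blocks. The sum of the error vectors of $s$ of them takes at most $(2n+1)^M<2^s$ values, while
$$\binom Ys\ge(2sM)^s\ge2^s\,s!\,(M-1)^s.$$
By Fact C, some $M$ of the $s$-subsets have the same sum and a common pairwise intersection. Removing that intersection leaves $M$ disjoint nonempty groups of blocks with the same sum of error vectors.

Assign the indices $1,\dots,M$ to these groups by a uniformly random bijection. A block whose group has index $a$ uses $S^i_a$. The total size error is the sum of the coordinates of the common vector, which is zero. The expected value of block $i$ is at most $3\,\mathrm{val}(S^i)$. Keep a bijection whose total value is at most the expectation.

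Repeat with the unused blocks until fewer than $Y$ remain. Each remaining block uses $S_0^i$, at value at most $\mathrm{val}(S^i)+\gamma\theta$. □

## 4 The bisection algorithm

The case $b=0$ is a subset-sum problem on the components of $G$. We assume that $b\ge1$, and for now that $b$ and $h$ are known. Put $\theta=b/(Y\gamma)$, and let $T=T_b$ be the tree of Lemma 1 for $G$.

For the analysis, fix an optimal set $S^*$ and a marking $x^*$ that represents it, with $\|x^*\|\le\gamma b$. They give a *true color*, 0 or 1, to every vertex of $G$ and every node of $T$.

Let $\mathcal I$ consist of the edges of $G$, with weights $c_i=1$, and of the edges of $T$ from a node $z$ with $\delta(V_z)>0$ to its parent, with weights $c_i=\delta(V_z)/\gamma$. Let $\ell^*\in\{0,1\}^{\mathcal I}$ indicate the members whose ends have different true colors. Then $c\cdot\ell^*\le2b$.

**Definition (plan).** A *plan* is a rooted tree of vertex sets, called *clusters*. The root is $V$, the children of a cluster partition it, and the leaves are singletons. A cluster may have a single child. An edge is *separated at* $C$ if its ends lie in different children of $C$.

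For each edge $e$ that leaves $C$ or is separated at $C$, the plan names an *anchor* $a_C(e)$, which is a vertex of $G$ or a node of $T$. Each cluster may use only $O(L)$ distinct anchors.

The *route* of an edge $uv$ separated at $C$ is a sequence. It starts with $u$, lists the anchors of the edge at the clusters from $\{u\}$ up to $C$ and then down to $\{v\}$, and ends with $v$.

**Definition (excess).** A cluster is *heavy* if $S^*$ cuts more than $\theta$ edges inside it. The *excess* of an edge is the number of changes of true color along its route, minus 1 if $S^*$ cuts it. The excess of a plan is the total excess of the edges separated at heavy clusters.

### 4.1 Decomposition stage

The input to this stage is a vector of lengths $\ell\ge0$ on $\mathcal I$, with $c\cdot\ell=2$ and $\ell(e)\ge1/|\mathcal I|$ for $e\in E$. The output is a plan and a linear form $\Psi$ on $\mathbb R^{\mathcal I}$ with nonnegative coefficients. The form will bound the excess when evaluated at $\ell^*$, and will be small when evaluated at $\ell$.

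Let $d$ be the shortest-path distance in $G$, and fix a shortest path for each connected pair of vertices. Put $\mu(v)=\sum_{e\ni v}\ell(e)$. When a cluster $C$ is under discussion, $B(u,r)$ is the closed ball $\{v\in C:d(u,v)\le r\}$.

We need a partition that combines Fact B with the local growth bound of [CKR04, FRT04].

**Lemma 4** *Let $d$ come from any nonnegative lengths on $G$, let $\mu$ be positive on $C\subseteq V$, and let $\Delta>0$. In polynomial time one can sample a partition of $C$ into sets of diameter at most $\Delta$ that separates $u,v$ with probability*
$$O\Big(\frac{d(u,v)}{\Delta}\Big)\Big(1+\min\Big\{\beta,\ \ln\frac{\mu(C)}{\mu(B(u,\Delta/8))}\Big\}\Big).$$

**Proof.** Sample $h$ centers independently from $C$ in proportion to $\mu$, and one radius uniformly from $[\Delta/4,\Delta/2]$. Each vertex joins the first center within that radius. Partition the remaining vertices independently by Fact B.

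We may assume $d(u,v)\le\Delta/8$. Put $a=\mu(B(u,\Delta/8))/\mu(C)$. Suppose center $j$ is the first to cover one of $u,v$, and that it covers only one. Then none of the first $j$ centers lies in $B(u,\Delta/8)$, center $j$ is strictly the closest of them to $\{u,v\}$, and the radius falls in an interval of length at most $d(u,v)$. This has probability at most $\frac{(1-a)^j}{j}\cdot\frac{4d(u,v)}\Delta$.

Both vertices remain uncovered with probability at most $(1-a)^h$, and $\beta(1-a)^h\le\sum_{j\le h}(1-a)^j/j$. This last sum is at most $\min\{1+\beta,\ln(1/a)\}$, which gives the bound. □

The children of the root are the components of $G$. Every non-root cluster $C$ has an arbitrary *center* $o(C)\in C$, and a *scale* $\rho$, which is a power of two that bounds its $d$-diameter. The components have scale 2.

Let $W=\mu(C)$, and call $\lambda=W/\rho$ the *density* of $C$. Choose a moderate $K'$ such that Lemma 2 with $\epsilon=1/(\gamma L)$ gives $|X|+1\le K'$. A cluster with at least two vertices is divided in one of three ways.

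**Dense clusters: $\lambda>LK'\gamma b$.** Let $z$ be the lowest node of $T$ with $\mu(V_z\cap C)>W/2$. Apply Lemma 2, with $\epsilon=1/(\gamma L)$, to $Q_z$ restricted to the edges inside $C$. The weight of a child $y$ is $\mu(V_y\cap C)$, and the cost of $e$ is $\ell(P_e)$. The children of $C$ are the nonempty sets among the following:

- $C\setminus V_z$;
- each single vertex of $C$ whose home is $z$;
- $V_y\cap C$, for each $y\in X$;
- for each component given by Lemma 2, the union of its sets $V_y\cap C$.

They keep the scale $\rho$. Each is a singleton or has measure at most $W/2$.

At most $K'\gamma b$ separated edges leave $V_z$ or some $V_y$ with $y\in X$. Each of these is anchored at $o(C)$, and adds to $\Psi$ the lengths of the fixed paths from its two ends to $o(C)$.

The other separated edges are anchored at $z$. Those with an end whose home is $z$ add nothing to $\Psi$. The rest belong to $F$, and each adds the length of $P_e$. In all cases the edge keeps the same anchor in the lower clusters.

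**Sparse clusters: $\lambda<\theta/L^2$.** Partition $C$ by Fact B with $\Delta=\rho/2$, and give the parts scale $\rho/2$. Each separated edge is anchored at $o(C)$, here and in the lower clusters. It adds to $\Psi$ the total length of the edges inside $C$, multiplied by $2/\theta$.

**Medium clusters: all others.** For $u\in C$, let $r(u)$ be the least radius with $\mu(B(u,r(u)))\ge W/L$, and put
$$\sigma(u)=\min\{r(u),\rho/64\}.$$
Both functions are 1-Lipschitz. Radii of this kind also appear in [Le26].

As in [MP03], scan the vertices in increasing order of $r(u)$. Make $u$ a *portal* if $B(u,r(u))$ is disjoint from the corresponding balls of the earlier portals. Every $u$ then has a portal $p(u)$ with $r(p(u))\le r(u)$ and $d(u,p(u))\le\min\{2r(u),\rho\}$. Hence
$$d(u,p(u))\le64\sigma(u),\qquad r(p(u))\le64\sigma(u). \tag{3}$$

Orient the edges of $G$ arbitrarily, once and for all. Whenever we write $e=uv$, the vertex $u$ is the tail. Let $\kappa=200$. An edge $e=uv$ inside $C$ is *shielded* if some $r\ge d(u,v)$ satisfies one of the conditions
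$$r\le\frac{\sigma(u)}2\quad\text{and}\quad\frac{\mu(B(u,r))}{r}\ge\kappa\,\frac{\mu(B(u,\sigma(u)/2))}{\sigma(u)}, \tag{4}$$
$$r\ge\frac{\sigma(u)}2\quad\text{and}\quad\frac{\mu(B(u,r))}{r}\ge\kappa\,\frac W\rho. \tag{5}$$
To test this, it suffices to try $\sigma(u)/2$ and the distances from $u$.

Let $d'$ be the shortest-path distance in $G$ after the shielded edges are given length zero. Partition $C$ by Lemma 4, using $d'$ and $\Delta=\rho/8$, and give the parts scale $\rho/2$. Shielded edges are never separated by this partition.

For a separated edge $e=uv$, put $s(e)=\max\{\sigma(u),d(u,v)\}$. Its anchor is $p(u)$ in $C$, and in all lower clusters of scale at least $s(e)$. On each of its two branches, let $C'$ be the first cluster of smaller scale, if there is one. In $C'$ and below, the anchor is $o(C')$. The edge adds to $\Psi$ the lengths of the fixed paths between consecutive entries of its route. By (3), this contribution is $O(s(e))$ at $\ell$.

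This completes the construction. Every division halves the scale or the measure, or produces singletons. For clusters that are divided, both quantities lie in $[1/|\mathcal I|,4]$. So the plan has height $O(L)$. The proofs of the following three lemmas are postponed to Section 4.4.

**Lemma 5** *In a medium cluster $C$, all $a,a'\in C$ satisfy $d(a,a')\le2d'(a,a')+\rho/4$. Hence the children of $C$ have diameter at most $\rho/2$.*

**Lemma 6** *Every cluster has $O(L)$ distinct anchors.*

**Lemma 7** *The excess of the plan is at most $\Psi(\ell^*)$, and $\mathbb E\,\Psi(\ell)=O(\beta)$.*

### 4.2 Listing and combining stages

Color the anchors of a cluster $C$ with 0 and 1. This turns $G[C]$ into a block. The penalty $p_v$ counts the edges that leave $C$ from $v$ and whose anchor has color 0, and $q_v$ counts those whose anchor has color 1. The listing stage applies Theorem 3 to every cluster and each of its $2^{O(L)}=N^{O(1)}$ colorings.

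A *configuration* consists of:

- a partition of $V$ into clusters, which serve as its blocks;
- a separate coloring of the anchors of each block, and of each ancestor of a block;
- one set from the list of each block, for that block's coloring.

The *charge* of a configuration is the total value of the chosen sets plus one unit for each of the following pairs $(e,D)$. Here $D$ is a non-root cluster that is a block or an ancestor of one, $e$ leaves $D$, and the anchors of $e$ at $D$ and at the parent of $D$ have different colors.

**Lemma 8** *Given a plan, one can find in polynomial time a set of $k$ vertices whose cost is at most $4b$ plus three times the excess of the plan.*

**Proof.** An edge between two blocks is charged the number of color changes along its route, with the clusters strictly inside blocks omitted. So the charge is at least the cost of the union of the chosen sets.

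We minimize the charge among configurations of total size $k$. The table has one entry for each cluster $C$, each coloring of its anchors, and each size. There are two ways to fill an entry. If $C$ is a block, take the best set of that size in its list. Otherwise, for each child and each size, minimize over the child's colorings the sum of its entry and the charge for disagreements with $C$. Then distribute the size among the children by the usual knapsack recurrence. This takes polynomial time.

To bound the optimum, take the maximal non-heavy clusters as blocks, and give all anchors their true colors. The edges between blocks are exactly those separated at heavy clusters. Omitting entries of a route cannot increase the number of color changes. So if each block $C$ could use $S^*\cap C$, the charge would be at most $b$ plus the excess. Lemma 3 replaces these sets by members of the lists with the same total size. It multiplies the charge by at most 3 and adds at most $Y\gamma\theta=b$. □

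### 4.3 Choosing the lengths

**Proof of Theorem 1.** Let $\alpha=O(\beta)$ be an integer that is at least twice the bound on $\mathbb E\,\Psi(\ell)$ in Lemma 7. Put $q=|\mathcal I|$. Start with weights $w_i=1$ for $i\in\mathcal I$, and perform $J=q\lceil\log_2(2q)\rceil$ rounds.

In each round put $y_i=w_i/\sum_jw_j$ and $\ell_i=(y_i+1/q)/c_i$. These lengths meet the requirements of Section 4.1. Sample plans until one has $\Psi(\ell)\le\alpha$. By Markov's inequality, $O(L)$ trials per round suffice for all rounds with probability at least $1/2$.

Let $\Psi_i$ be the coefficients of this form, and put $f_i=\Psi_i/(\alpha qc_i)$. The inequality $\Psi(\ell)\le\alpha$ gives $f_i\le1$ and $\sum_iy_if_i\le1/q$. Multiply each $w_i$ by $1+f_i$, which is at least $2^{f_i}$.

At the end, the total weight is at most $q(1+1/q)^J$. So for each $i$, the sum of $f_i$ over the rounds is at most $\log_2q+2J/q\le3J/q$. Equivalently, the average of $\Psi_i$ over the rounds is at most $3\alpha c_i$.

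Some round therefore has $\Psi(\ell^*)\le3\alpha\,c\cdot\ell^*\le6\alpha b$. By Lemmas 7 and 8, its plan yields a set of $k$ vertices with cost at most $(4+18\alpha)b$.

Finally, run the procedure for every $b\le m$ and every $3\le h\le n+1$, cutting each run off at the polynomial time bound. Output the cheapest set of $k$ vertices found, or an arbitrary one if none was found. □

**Proof of Theorem 2.** A graph of treewidth $t$ has no $K_{t+2}$ minor. A graph of genus $g$ has Hadwiger number $O(\sqrt g+1)$.

For weights, the case $b=0$ is again subset sum. Otherwise, try all choices for the largest edge weight $w$ in an optimal cut, so that $w\le b\le mw$. Replace each edge of weight $w_e\le w$ by $\lceil mw_e/w\rceil$ parallel edges. The optimal cut then has at most $2mb/w\le2m^2$ edges.

Replace a vertex of weight $s$ by itself and $s-1$ pendant vertices. Use $\Theta(m^2\log n)$ parallel edges for each pendant attachment and for each edge heavier than $w$. No $K_h$ minor is created. With a large enough constant, a set meeting the guarantee of Theorem 1 cuts none of these edges. Its weighted cost is then at most $w/m$ times its cost in the new graph. □

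### 4.4 Charge vs. cost

We use a standard covering argument. From a finite family of balls, greedily select disjoint ones in decreasing order of radius. Then every ball of the family lies inside a selected ball with its radius tripled.

**Proof (of Lemma 5).** For each shielded edge, fix a *witness* ball $B(u,r)$ that satisfies (4) or (5). It contains both ends of the edge. A shortest $d'$-path from $a$ to $a'$ gives a sequence of points of $C$ in which each step is either a shielded edge or a *paid* step. The $d$-lengths of the paid steps sum to at most $d'(a,a')$.

We claim that if a sequence from $a$ to $a'$ has paid length $P$, and all its witnesses satisfy (4), then
$$d(a,a')\le2P+\sigma(a')/7. \tag{6}$$

Write $\sigma=\sigma(a)$. Suppose first that $a'$ is the first point after $a$ at distance at least $\sigma/8$ from it. Let $B(u,r)$ be the witness of one of the steps. By (4), $r\le\sigma(u)/\kappa$. Also $d(a,u)\le\sigma/8+r$. The Lipschitz property now gives $\sigma(u)\le2\sigma$, then $r\le\sigma/100$, and then $\sigma(u)\ge5\sigma/6$. Consequently
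$$B(u,r)\subseteq B(a,\sigma/6)\subseteq B(u,\sigma(u)/2),$$
and (4) yields $\mu(B(u,r))\ge(100r/\sigma)\,\mu(B(a,\sigma/6))$. If $\sigma=0$, the bound on $r$ shows that there are no shielded steps at all.

Disjoint witnesses therefore have total radius at most $\sigma/100$. By the covering argument, the values of $d(a,\cdot)$ swept by shielded steps lie in intervals of total length at most $6\sigma/100\le\sigma/16$. The paid steps must sweep the rest of $[0,d(a,a')]$. So $P\ge d(a,a')-\sigma/16\ge d(a,a')/2$.

A general sequence breaks greedily into pieces of this kind and a remainder. The remainder goes from some point $a''$ to $a'$, with $d(a'',a')\le\sigma(a'')/8$. The Lipschitz property gives $d(a'',a')\le\sigma(a')/7$. This proves (6).

Now apply the covering argument to the witnesses that satisfy (5). The selected balls have total radius at most $\rho/\kappa$. Follow the sequence. Whenever it is at a point of a tripled selected ball that has not yet been used, jump to the last point of the sequence in that ball. Each ball is used at most once, and the stretches between jumps satisfy the hypothesis of (6).

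A jump within $B(u,3r)$ has length at most $6r$. The stretch before it ends at a point $v$ with $\sigma(v)\le\sigma(u)+3r\le5r$. Summing (6) over the stretches gives
$$d(a,a')\le2d'(a,a')+7\rho/\kappa+\rho/448\le2d'(a,a')+\rho/4.\qquad□$$

**Proof (of Lemma 6).** Fix a cluster $D$ of scale $\rho_D$. Its anchors include at most one center and one node of $T$ for each of its $O(L)$ ancestors, counting $D$ itself. It remains to count portals.

Let $C$ be a medium ancestor, with scale $\rho$ and measure $W$. Consider the edges separated at $C$ that use their portal as anchor in $D$. Each has an end in $D$ and satisfies $s(e)\le\rho_D$. Let $u_0$ be the tail of one such edge. All their tails are within $3\rho_D$ of $u_0$. By (3), the disjoint balls of their portals lie in $B(u_0,131\rho_D)$, and each of these balls has measure at least $W/L$.

The chosen edge was separated, so it was not shielded. The failure of (5) gives $\mu(B(u_0,131\rho_D))<131\kappa W\rho_D/\rho$. So $C$ contributes at most $131\kappa L\rho_D/\rho$ portals. The medium ancestors have distinct scales, all powers of two and at least $\rho_D$. The total is therefore $O(L)$. □

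**Proof (of Lemma 7).** We first evaluate $\Psi$ at $\ell^*$. The $\ell^*$-length of a path bounds the change of true color between its ends. This covers the edges separated at medium clusters, and those separated at dense clusters that add a path to $\Psi$. An edge anchored at the home of one of its ends has excess zero. An edge separated at a sparse cluster has excess at most 2, and if that cluster is heavy it contributes at least 2 to $\Psi(\ell^*)$. So the excess is at most $\Psi(\ell^*)$.

We now evaluate $\Psi$ at $\ell$. Clusters of the same depth are disjoint. Hence the measures of all clusters sum to $O(L)$, and each edge lies inside $O(L)$ clusters.

*Dense clusters.* The edges anchored at the center contribute at most $2\rho K'\gamma b\le2W/L$. The edges of $F$ contribute at most $\frac1{\gamma L}\sum_{e\subseteq C}\ell(P_e)$. Since $\sum_e\ell(P_e)\le\gamma\,c\cdot\ell=2\gamma$, all dense clusters together contribute $O(1)$.

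*Sparse clusters.* Given $C$, the expected number of separated edges is $O(\beta W/\rho)=O(\theta/L)$. Each contributes at most $W/\theta$. The expected total is again $O(1)$.

*Medium clusters.* Fix an edge $e=uv$. It is separated only once, and then contributes $O(\sigma(u)+d(u,v))$. The second term is $O(\ell(e))$.

For the first term, list from the top the medium clusters $C_1,C_2,\dots$ that contain both ends of $e$ and in which $e$ is not shielded. Use the subscript $j$ for the quantities of $C_j$, and put
$$\epsilon_j=\frac{\sigma_j(u)}{\rho_j},\qquad g_j=\ln\frac{W_j}{\mu(B_j(u,\sigma_j(u)/2))}.$$
We have $d'\le d$ and $\sigma_j(u)/2\le\rho_j/64$. So, given the history up to $C_j$, Lemma 4 bounds the expected contribution of the first term there by $O(\ell(e))\,\epsilon_j(1+\min\{\beta,g_j\})$. As $\sum_e\ell(e)\le2$, it suffices to prove that every outcome satisfies
$$\sum_j\epsilon_j\big(1+\min\{\beta,g_j\}\big)=O(\beta). \tag{7}$$

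There are $O(L)$ terms, so those with $\epsilon_j\le3\kappa/L$ sum to $O(\beta)$. For each other term, $\sigma_j(u)/2<r_j(u)$, and therefore $g_j\ge\ln L\ge1$. It follows that
$$\xi_j:=g_j-\ln(\kappa/\epsilon_j)\ge\ln3\ge1.$$
Group these terms by the integer $s=\lceil\log_2(1/\epsilon_j)\rceil$, and by the residue of $\log_2\rho_j$ modulo $s+1$. Within a group, $g_j=O(s)\,\xi_j$.

Let $j<i$ belong to the same group. Then $d(u,v)\le\rho_i\le2^{-s-1}\rho_j\le\sigma_j(u)/2$ and $C_i\subseteq B_j(u,\rho_i)$. Since $e$ is not shielded in $C_j$, condition (4) fails for $r=\rho_i$. Thus
$$\lambda_i\le\frac{\mu(B_j(u,\rho_i))}{\rho_i}<\frac{\kappa W_j\exp(-g_j)}{\epsilon_j\rho_j}=\lambda_j\exp(-\xi_j).$$

All medium densities lie between $\theta/L^2$ and $LK'\gamma b$, and the ratio of these bounds is moderate. So the values $\xi_j$ of a group, omitting its last member, sum to $O(\beta+\ln L)$. The corresponding values $g_j$ sum to $O(s)(\beta+\ln L)$. Because $g_j\ge\ln L$,
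$$\min\{\beta,g_j\}=\frac{\beta g_j}{\max\{\beta,g_j\}}\le\frac{2\beta g_j}{\beta+\ln L}.$$
For the last member we use $\min\{\beta,g_j\}\le\beta$. Each minimum is at least 1, so the factors $1+\min\{\beta,g_j\}$ of a group sum to $O(s\beta)$.

There are $s+1$ groups for each $s$, and their members have $\epsilon_j<2^{1-s}$. The sum in (7) is therefore at most
$$O(\beta)+\sum_{s\ge1}2^{1-s}(s+1)\,O(s\beta)=O(\beta).\qquad□$$
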